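# Subsampled Optimization: Second-Order Mean Squared Error Approximation, Infinite Dimension, and Nondifferentiable Losses

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

Subsampled optimization approximates the minimizer of a risk on $N$ data points by using $n$ randomly drawn, reweighted points. Zhu and Jiang (2018) approximated its mean squared error (MSE) by a sandwich formula and estimated it by a plug-in formula, both with error $O(n^{-3/2})$. Under their assumptions we reduce both errors to $O(n^{-2})$. The approximation requires an averaged sandwich, because the order $n^{-3/2}$ is attained by the ordinary one. The plug-in estimator needs no bias correction. For strongly convex losses the results hold in Hilbert space with dimension-free constants.

We also treat ridge-penalized regression with an arbitrary convex Lipschitz loss, including the $\ell_1$ and quantile losses, in any dimension. For independent data with a smooth conditional density and $n^2\le N$, the sandwich formula has error $O(n^{-2}+(nN)^{-1/2})$.

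## 1 Introduction

When a data set is too large for exact risk minimization, a common remedy is to draw a subsample, weight it by inverse probabilities, and solve the smaller problem. The cost in accuracy is measured by the MSE of the approximate solution about the exact one.

Zhu and Jiang (2018) analyzed this MSE with the data held fixed. They assumed finite dimension, Lipschitz Hessians and four moments. They proved that the bias is $O(n^{-1})$, that the solution is asymptotically normal, and that both the sandwich formula and the mean of its plug-in estimator are within $O(n^{-3/2})$ of the MSE. They left open the extensions to infinite dimension and to losses such as $\ell_1$.

This paper makes three contributions. First, without adding any assumption, we approximate the MSE to order $n^{-2}$ and show that the plug-in estimator has bias $O(n^{-2})$. This is not the usual vanishing of odd-order terms. Under these assumptions the MSE can contain a term of exact order $n^{-3/2}$, and both formulas reproduce it. Second, for strongly convex losses we prove these results in Hilbert space, in trace norm. Third, we obtain the order $n^{-2}$ for ridge-penalized regression with nondifferentiable losses, up to a finite-population term.

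Two consequences follow. Hessian-based sampling minimizes the exact MSE up to $O(n^{-2})$, and the MSE for nondifferentiable losses can be estimated to second order without estimating a density.

**Related work.** Most subsampling theory is of first order; see Wang, Zhu and Ma (2018), Wang, Zou and Wang (2022), and, for quantile regression, Wang and Ma (2021). The closest second-order result is that of Wang and Xi (2026). For Poisson subsampling they expand the risk to the same order in $n$ and include the effect of a pilot sample, which we do not study. They work in finite dimension with losses having Lipschitz fourth derivatives. Classical MSE expansions (Rilstone, Srivastava and Ullah, 1996) also use higher derivatives. In Hilbert space, Hable (2012) proved asymptotic normality for smooth regularized losses.

For regression quantiles, Lee, Ullah and Wang (2018) and He Wang (2018) calculate second-order bias and MSE with delta functions. Franguridi, Gafarov and Wüthrich (2021) give a rigorous bias analysis and point out that this calculus misses terms. Mammen, Van Keilegom and Yu (2019) expand moments of scalar kernel-weighted quantiles. We know of no earlier proof of an $O(n^{-2})$ MSE remainder for general nondifferentiable regression losses.

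Our proofs use several known ideas: stability of strongly convex minimization (Bousquet and Elisseeff, 2002), the comparison of a variance with its jackknife (Efron and Stein, 1981), leave-one-out expansions (for example Louart, 2026), and differentiation of an expectation through the score.

**Notation:** $\mathcal H$ is a real separable Hilbert space of dimension $d\le\infty$. We write $\|\cdot\|$ for its norm and for the operator norm, and $|X|_k$ for the $L^k$ norm of $\|X\|$. The operator $v\otimes w$ maps $h$ to $\langle w,h\rangle v$, and $v^{\otimes2}=v\otimes v$. The letter $A$ denotes a nonrandom self-adjoint operator with $\|A\|\le1$. A self-adjoint trace-class $T$ has trace norm $\|T\|_{\rm tr}=\sup_A|\operatorname{tr}(AT)|$.

Constants $C$ depend only on the constants in the assumptions, and on $d$ only where stated. The symbol $O(a)$ denotes a quantity of norm at most $Ca$; for second-moment operators this is the trace norm. Expectation over the sampling is $\mathrm E$. When the data are random too, total expectation is $\mathbb E$. Proofs are in the appendices.

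## 2 Problem set-up and assumptions

### 2.1 Background

The data are $x_i$, $i\in U=\{1,\dots,N\}$. The exact solution $\hat\theta_N$ minimizes $F_U(\theta)=N^{-1}\sum_{i\in U}f(\theta;x_i)$ over $\Theta\subset\mathcal H$.

**Assumption A (Parameters):** $\Theta$ is closed and convex, has diameter at most $R$, and contains the ball of radius $r_0>0$ about $\hat\theta_N$.

**Assumption B (Convexity):** Each $f(\cdot;x_i)$ is convex, and for some $\lambda>0$ one of the following holds on $\Theta$:

- (i) $d<\infty$ and $\nabla^2F_U\ge\lambda I$;
- (ii) $\nabla^2f(\cdot;x_i)\ge\lambda I$ for every $i$.

Constants may depend on $d$ under (i), but not under (ii). Case (ii) covers ridge-penalized kernel methods.

**Assumption C (Smoothness):** Each $f(\cdot;x_i)$ is twice differentiable near $\Theta$. Its gradient and Hessian are $L(x_i)$-Lipschitz on $\Theta$.

### 2.2 Subsampled optimization

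Draw a sample $S$ of size $n$ with replacement, using probabilities $\pi_i>0$. The approximate solution $\hat\theta_n$ minimizes
$$F_S(\theta)=\frac1{Nn}\sum_{i\in S}\frac{f(\theta;x_i)}{\pi_i}$$
over $\Theta$. Ties are resolved by a rule that ignores the order of the draws. We study $\mathrm{MSE}=\mathrm E(\hat\theta_n-\hat\theta_N)^{\otimes2}$.

**Assumption D (Sampling-based Moments):**
$$N^{-4}\sum_{i\in U}\pi_i^{-3}\left\{\|\nabla f(\hat\theta_N;x_i)\|^4+L(x_i)^4\right\}\le K.$$

With B(i), these conditions are contained in those of Zhu and Jiang (2018). We name the constants so that the bounds are uniform in $N$.

### 2.3 Nondifferentiable losses

For Theorem 4 and Corollary 6 we replace Assumptions A–D by the following setting. Let $\Theta=\mathcal H$, fix $\lambda>0$, and put
$$F_U(\theta)=\frac1N\sum_{i\in U}\rho(y_i-\langle x_i,\theta\rangle)+\frac\lambda2\|\theta\|^2,\qquad
F_S(\theta)=\frac1{Nn}\sum_{i\in S}\frac{\rho(y_i-\langle x_i,\theta\rangle)}{\pi_i}+\frac\lambda2\|\theta\|^2 .$$
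Since $F_U$ may have no Hessian, we place the regularity on the law of the data.

**Assumption E (Lipschitz Regression):** The function $\rho:\mathbb R\to\mathbb R$ is convex and 1-Lipschitz. The records are independent copies of $(x,y)$, with $\|x\|\le1$. Given $x$, the response has a positive $C^2$ density $\varphi_x$ satisfying
$$\sup(\varphi_x+|\varphi_x'|+|\varphi_x''|)+\int\left\{(\varphi_x')^2/\varphi_x+|\varphi_x''|\right\}\le K.$$
The probabilities are $\pi_i\propto\gamma(x_i)$ for a fixed function $\gamma$ with $K^{-1}\le\gamma\le K$ and $\mathbb E\gamma(x)=1$.

The $\ell_1$, quantile and $\varepsilon$-insensitive losses are covered. The density condition holds for $y=m(x)+s(x)\epsilon$, with arbitrary $m$, with $s$ bounded away from zero, and with independent normal, logistic or Student error $\epsilon$. The linear model need not be correct.

## 3 Our results

Under Assumptions A–D, put $\Sigma(\theta)=\nabla^2F_U(\theta)$, $\Sigma=\Sigma(\hat\theta_N)$, and
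$$u=-\Sigma^{-1}\nabla F_S(\hat\theta_N),\qquad
\Omega(\theta)=\frac1{nN^2}\sum_{i\in U}\frac1{\pi_i}\left\{\Sigma(\theta)^{-1}\nabla f(\theta;x_i)\right\}^{\otimes2}.$$
Extend $\Omega$ to $\mathcal H$ by projecting its argument onto $\Theta$. The sandwich formula of Zhu and Jiang is $\mathrm{AMSE}=\Omega(\hat\theta_N)=\mathrm Eu^{\otimes2}$.

### 3.1 Asymptotic properties

**Theorem 1.** *Under Assumptions A–D,*
$$\|\mathrm E\hat\theta_n-\hat\theta_N\|\le Cn^{-1},\qquad|\hat\theta_n-\hat\theta_N|_4\le Cn^{-1/2},\qquad|\hat\theta_n-\hat\theta_N-u|_2\le Cn^{-1}.$$
*Consider a sequence of problems with common constants and $n\to\infty$. If $h$ ranges over unit vectors with $n\langle h,\mathrm{AMSE}\,h\rangle$ bounded away from zero, then*
$$\langle h,\mathrm{AMSE}\,h\rangle^{-1/2}\langle h,\hat\theta_n-\hat\theta_N\rangle\to N(0,1)\quad\text{in distribution.}$$

This carries the first-order guarantees of Zhu and Jiang to arbitrary dimension under B(ii).

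### 3.2 Mean squared error approximation

Second-order accuracy comes from averaging the sandwich over the linearized error $u$.

**Theorem 2.** *Under Assumptions A–D the following hold.*

*(a)*
$$\mathrm{MSE}=\mathrm E\,\Omega(\hat\theta_N+u)+O(n^{-2}).$$

*(b) If $d<\infty$ and $n\,\mathrm{AMSE}\ge\kappa I$ with $\kappa>0$, then $u$ may be replaced in (a) by $\zeta\sim N(0,\mathrm{AMSE})$. The constant then also depends on $d$ and $\kappa$.*

*(c) Suppose that for some $\alpha\in[0,1]$ and some linear map $T$ of norm at most $K'$,*
$$\|\Sigma(\theta)-\Sigma-T(\theta-\hat\theta_N)\|\le K'\|\theta-\hat\theta_N\|^{1+\alpha}\quad\text{on }\Theta.$$
*Then $\mathrm{MSE}=\mathrm{AMSE}+O(n^{-(3+\alpha)/2})$, with a constant that also depends on $K'$.*

The condition in (c) always holds with $\alpha=0$, which recovers Theorem 2 of Zhu and Jiang. For $\alpha>0$ it concerns only the averaged Hessian, and only its expansion at one point.

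### 3.3 Mean squared error estimation

Let $\hat\Sigma=\nabla^2F_S(\hat\theta_n)$. The estimator of Zhu and Jiang is
$$\mathrm{mse}=\frac1{n^2N^2}\sum_{i\in S}\frac1{\pi_i^2}\left\{\hat\Sigma^{-1}\nabla f(\hat\theta_n;x_i)\right\}^{\otimes2}.\tag{1}$$
They condition on an event that keeps $\hat\Sigma$ invertible. We instead set $\mathrm{mse}=0$ when $\hat\Sigma$ is not invertible or the trace of (1) exceeds $R^2$, which bounds every possible squared error.

**Theorem 3.** *Under Assumptions A–D,*
$$\mathrm E[\mathrm{mse}]=\mathrm{MSE}+O(n^{-2}).$$

The estimator is evaluated at the random point $\hat\theta_n$, so its expectation performs the averaging of Theorem 2(a). It can therefore be closer in mean to the MSE than AMSE is.

### 3.4 Mean squared error without differentiability

Under Assumption E, let $\rho'$ be the right derivative of $\rho$, and put $g(\theta)=\mathbb E[x\rho'(y-\langle x,\theta\rangle)]$. The population minimizer $\theta_*$ is the unique solution of $\lambda\theta=g(\theta)$. Define
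$$\Sigma_*=\lambda I+\mathbb E\Big[x^{\otimes2}\!\int\varphi_x(r+\langle x,\theta_*\rangle)\,d\rho'(r)\Big],\qquad
V_\gamma(\theta)=\mathbb E\Big[\frac{\rho'(y-\langle x,\theta\rangle)^2}{\gamma(x)}x^{\otimes2}\Big]-g(\theta)^{\otimes2},$$
and $\Omega_\gamma=\Sigma_*^{-1}V_\gamma(\theta_*)\Sigma_*^{-1}$. Write $\Omega_1$ for the case $\gamma\equiv1$.

**Theorem 4.** *Under Assumption E the following hold, with constants depending only on $\lambda$ and $K$.*

*(a) The exact solution satisfies*
$$\mathbb E(\hat\theta_N-\theta_*)^{\otimes2}=N^{-1}\Omega_1+O(N^{-2}).$$

*(b) If $n^2\le N$, then $\mathbb E\|\mathrm E\hat\theta_n-\hat\theta_N\|^2\le Cn^{-2}$, and for every $A$,*
$$\mathbb E\left|\operatorname{tr}A\left(\mathrm{MSE}-n^{-1}\Omega_\gamma\right)\right|\le C\left\{n^{-2}+(nN)^{-1/2}\right\}.$$

The MSE in (b) is still conditional on the data, and $A=I$ gives the total squared error. The remainder is $O(n^{-3/2})$ throughout the stated range and $O(n^{-2})$ when $N\ge n^3$.

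Linearization alone does not give this accuracy. Already for sample quantiles, the linearization error has mean square of order $n^{-3/2}$ (Duttweiler, 1973), so the Cauchy–Schwarz inequality yields only $O(n^{-5/4})$. Our proof uses the ridge penalty to turn a linear perturbation of the objective into a shift of the responses. Derivatives then fall on the density instead of the loss.

**Remark.** The penalty cannot simply be dropped. Take $\lambda=0$, $x\equiv1$, $\rho=|\cdot|$ and even $N$. The minimizers fill an interval of length of order $N^{-1}$, at distance of order $N^{-1/2}$ from the median. The nearest and farthest minimizers thus have MSEs differing by at least a multiple of $N^{-3/2}$, and (a) cannot hold for both.

## 4 Some consequences

### 4.1 Optimal sampling

The Hessian-based probabilities $\pi_i^{o}\propto\|\Sigma^{-1}\nabla f(\hat\theta_N;x_i)\|$ of Zhu and Jiang minimize $\operatorname{tr}\mathrm{AMSE}$. A term of order $n^{-3/2}$ in the MSE does not disturb this optimality.

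**Corollary 5.** *Suppose that $\pi^o$ and $\pi$ both satisfy the hypotheses of Theorem 2(b). Then*
$$\operatorname{tr}\mathrm{MSE}_{\pi^o}\le\operatorname{tr}\mathrm{MSE}_\pi+Cn^{-2}.$$

### 4.2 Estimation without Hessians

Formula (1) is unavailable for nondifferentiable losses, but the classical method of random groups (Wolter, 2007) applies. Split the draws into $k\ge2$ groups of equal size. Let $\hat\theta^{(1)},\dots,\hat\theta^{(k)}$ be the group solutions, let $\bar\theta$ be their mean, and put
$$\mathrm{mse}_k=\frac1{k(k-1)}\sum_{l=1}^k(\hat\theta^{(l)}-\bar\theta)^{\otimes2}.$$

**Corollary 6.** *Under Assumption E and $n^2\le N$,*
$$\mathbb E\left|\operatorname{tr}A\left(\mathrm E[\mathrm{mse}_k]-\mathrm{MSE}\right)\right|\le C\{kn^{-2}+(nN)^{-1/2}\}.$$

## 5 Two examples

Let half of the $x_i$ equal $1$ and half equal $-1$. Use uniform sampling and $\Theta=[-1,1]$, and let $\bar x$ be the subsample mean. In both examples Assumptions A–D hold, $\hat\theta_N=0$, $u=\bar x$ and $\mathrm{AMSE}=1/n$.

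**The ordinary sandwich can err by order $n^{-3/2}$.** Take $f(\theta;x)=\theta^2/2+|\theta|^3/3-x\theta$. Then $|\hat\theta_n|+\hat\theta_n^2=|\bar x|$, so $\hat\theta_n^2=\bar x^2-2|\bar x|^3+O(\bar x^4)$. The central limit theorem and $\mathrm E\bar x^4\le3n^{-2}$ give
$$\mathrm{MSE}=\mathrm{AMSE}-\{4\sqrt{2/\pi}+o(1)\}\,n^{-3/2}.$$
Thus the averaging in Theorem 2(a) is needed.

**The order $n^{-2}$ is attained.** Take $f(\theta;x)=\theta^2/2-x\theta$. Then $\mathrm{MSE}=1/n$, $\Omega(\theta)=(1+\theta^2)/n$ and $\mathrm{mse}=(1-\bar x^2)/n$. The remainders in Theorems 2(a) and 3 both have absolute value exactly $n^{-2}$.

## 6 Summary and remark

Under the assumptions of Zhu and Jiang, the MSE of subsampled optimization can be approximated and estimated to order $n^{-2}$, and this order is exact for our formulas. The theory extends to infinite dimension and to nondifferentiable regression losses.

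The nondifferentiable result has a narrower scope than the smooth ones. It uses a fixed ridge penalty, independent data, sampling probabilities that depend only on the covariates, and $n^2\le N$. Unpenalized problems, hinge-loss classification and response-dependent sampling are not covered by Theorem 4.

## Appendix A. Proving Theorem 1

In all proofs, bounded values of $n$ are absorbed into $C$. The lemmas are proved in Appendix F, without using the theorems. We use the Efron–Stein inequality in the following form: for a function $X$ of independent variables, $\mathrm E\|X-\mathrm EX\|^2\le\sum_j\mathrm E\|X-X_j\|^2$ whenever $X_j$ does not depend on the $j$th variable. It holds in $\mathcal H$ by summing over coordinates.

Translate so that $\hat\theta_N=0$, and write $\hat\theta=\hat\theta_n$. If the $j$th draw is unit $i$, put
$$f_j=\frac{f(\cdot;x_i)}{N\pi_i},\quad\psi_j=\nabla f_j,\quad H_j=\nabla^2f_j,\quad W_j=1+\frac{\|\nabla f(0;x_i)\|+(1+R)L(x_i)}{N\pi_i}.$$
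On $\Theta$, the variable $W_j$ bounds $\|\psi_j\|$, $\|H_j\|$ and the Lipschitz constants of $\psi_j$ and $H_j$. Also $\mathrm EW_j^4\le C$, $\mathrm E\psi_j(0)=0$ and $\mathrm EH_j(\theta)=\Sigma(\theta)$.

Let $t$ minimize $F^1=n^{-1}\sum_{j\ge2}f_j$ over $\Theta$, and let $t'$ minimize $F^{12}=n^{-1}\sum_{j\ge3}f_j$. Put $\mu=\lambda/4$ and $\bar W=n^{-1}\sum_{j\ge2}W_j$, and define
$$\mathcal G=\{\nabla^2F^1\ge\mu I\text{ on }\Theta\},\quad
\mathcal E_0=\mathcal G\cap\{\bar W\le\mathrm EW_1+1,\ \|t\|<r_0\},\quad
\mathcal E=\mathcal E_0\cap\{\|\hat\theta\|<r_0\}.$$
Both $t$ and $\mathcal E_0$ are independent of the first draw. Lemma 1 gives
$$|\hat\theta|_4+|t|_4\le Cn^{-1/2},\qquad|\hat\theta-t|_4+|t-t'|_4\le Cn^{-1},\qquad\Pr(\mathcal E^c)\le Cn^{-2}.\tag{A.1}$$

We compare four versions of the influence of the first draw:
$$a=-\Sigma^{-1}\psi_1(0),\quad b=n(\hat\theta-t),\quad c=-\hat\Sigma^{-1}\psi_1(\hat\theta)1_{\mathcal E},\quad p=-\Sigma(t)^{-1}\psi_1(t).$$
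Lemma 3 gives, for $z\in\{b,c,p\}$,
$$|z-a|_2\le Cn^{-1/2},\qquad|\mathrm E\langle Aa,z-p\rangle|\le Cn^{-1}.\tag{A.2}$$

The fourth-moment bound is part of (A.1). For the bias, use $\nabla F_U(t)=\Sigma t+O(\|t\|^2)$, independence, (A.1) and exchangeability:
$$\Sigma\,\mathrm Et=\mathrm E\psi_1(t)+O(n^{-1})=\mathrm E\psi_1(\hat\theta)+O(n^{-1})=\mathrm E\nabla F_S(\hat\theta)+O(n^{-1}).$$
The last gradient vanishes on $\mathcal E$ and is bounded in $L^2$, so its mean is $O(n^{-1})$. Hence $\mathrm Et$ and $\mathrm E\hat\theta$ are $O(n^{-1})$.

Next put $e=\hat\theta-u$. The variable $t-(u-a/n)$ does not depend on the first draw and differs from $e$ by $(b-a)/n$. By symmetry and Efron–Stein,
$$\mathrm E\|e\|^2\le\|\mathrm E\hat\theta\|^2+n^{-1}\mathrm E\|b-a\|^2\le Cn^{-2}.$$
Finally, $\langle h,u\rangle$ is an average of independent centered variables with bounded fourth moments. Lyapunov's theorem and the bound on $e$ give the normal limit. ∎

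## Appendix B. Proving Theorem 2

(a) Exchangeability, $\mathrm Ea=0$ and the independence of $a$ and $t$ give
$$\mathrm E\langle Au,\hat\theta\rangle=\mathrm E\langle Aa,\hat\theta\rangle=n^{-1}\mathrm E\langle Aa,b\rangle.$$
Since $\langle A\hat\theta,\hat\theta\rangle=2\langle Au,\hat\theta\rangle-\langle Au,u\rangle+\langle Ae,e\rangle$, it follows that
$$n\operatorname{tr}(A\,\mathrm{MSE})=\mathrm E\{2\langle Aa,b\rangle-\langle Aa,a\rangle\}+O(n^{-1}).$$
By (A.2), we may replace $b$ here by any $z\in\{b,c,p\}$. Moreover,
$$2\langle Aa,z\rangle-\langle Aa,a\rangle=\langle Az,z\rangle-\langle A(z-a),z-a\rangle.$$
Using (A.2) again and taking the supremum over $A$ gives
$$\mathrm{MSE}=n^{-1}\mathrm Ez^{\otimes2}+O(n^{-2}),\qquad z\in\{b,c,p\}.\tag{B.1}$$
For $z=p$, the main term is $\mathrm E\Omega(t)$.

On $\Theta$ we have $n\Omega(\theta)=\mathrm Ea(\theta)^{\otimes2}$, where $a(\theta)=-\Sigma(\theta)^{-1}\psi_1(\theta)$ is bounded by $CW_1$ and is $CW_1$-Lipschitz. Thus $\Omega$ is $(C/n)$-Lipschitz in trace norm on $\mathcal H$. Since $|t-u|_2\le C/n$, part (a) follows.

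(b) We use Theorem 1 of Bonis (2020). For independent, identically distributed, centered $X_j\in\mathbb R^d$ with identity covariance, it bounds the 2-Wasserstein distance between $n^{-1/2}\sum_jX_j$ and $N(0,I)$ by $C_d(\mathrm E\|X_1\|^4/n)^{1/2}$. Applied with $X_1=(n\,\mathrm{AMSE})^{-1/2}a$, it gives a coupling with $|u-\zeta|_2\le C/n$. Now use the Lipschitz bound on $\Omega$.

(c) The hypothesis and Assumption C give $a(\theta)=a+a'\theta+O(W_1\|\theta\|^{1+\alpha})$ on $\Theta$, where $a'$ is linear and $\|a'\|\le CW_1$. Hence
$$n\Omega(\theta)=n\,\mathrm{AMSE}+\ell(\theta)+O(\|\theta\|^{1+\alpha}),$$
where $\ell$ is linear and $\|\ell(\theta)\|_{\rm tr}\le C\|\theta\|$. Outside $\Theta$ we have $\|\theta\|\ge r_0$, so the expansion holds there by the Lipschitz bound. Insert $\theta=u$ and use $\mathrm Eu=0$ and part (a). ∎

## Appendix C. Proving Theorem 3

The event $\mathcal G'=\{\hat\Sigma\ge\mu I\}$ contains $\mathcal G$ and is symmetric in the draws. Let $m_0$ equal the right side of (1) on $\mathcal G'$, and zero elsewhere. Then $\operatorname{tr}m_0\le(\mu n)^{-2}\sum_jW_j^2$, so $\mathrm E(\operatorname{tr}m_0)^2\le Cn^{-2}$. By the definition of $\mathrm{mse}$,
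$$\mathrm E\|\mathrm{mse}-m_0\|_{\rm tr}\le R^2\Pr(\mathcal G^c)+R^{-2}\mathrm E(\operatorname{tr}m_0)^2\le Cn^{-2}.$$
Exchangeability gives
$$\mathrm Em_0=n^{-1}\mathrm E\big[\{\hat\Sigma^{-1}\psi_1(\hat\theta)\}^{\otimes2}1_{\mathcal G'}\big]=n^{-1}\mathrm Ec^{\otimes2}+O\big(n^{-1}\mathrm E[W_1^21_{\mathcal E^c}]\big).$$
The last term is $O(n^{-2})$ by Cauchy–Schwarz and (A.1). Apply (B.1) with $z=c$. ∎

## Appendix D. Proving Theorem 4

**Step 1: set-up.** The functions $\rho'$ and $(\rho')^2$ have total variation at most 2. For any such function $k$, the map $s\mapsto\int k(y-s)\varphi_x(y)\,dy$ has derivative $-\int\varphi_x(r+s)\,dk(r)$. Its first three derivatives are therefore bounded by $2K$.

It follows that $G(\theta)=\lambda\theta-g(\theta)$ has three bounded derivatives, with $G'\ge\lambda I$ and $G'(\theta_*)=\Sigma_*$. Likewise, $V_\gamma$ has a bounded Lipschitz derivative in trace norm.

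We first study independent records $Z_j=(x_j,y_j)$, $j\le m$, whose law $Q$ has density $\gamma(x)$ with respect to the law of $(x,y)$. The conditional density of $y_j$ is still $\varphi_{x_j}$. We allow $m\in\{n-1,n\}$, because both cases are needed.

For $I\subset\{1,\dots,m\}$ and $v\in\mathcal H$, let $\vartheta^I(v)$ minimize
$$\frac1n\sum_{j\notin I}\frac{\rho(y_j-\langle x_j,\theta\rangle)}{\gamma(x_j)}+\frac\lambda2\|\theta\|^2-\langle v,\theta\rangle.$$
We omit $I$ when it is empty and $v$ when it is zero. Put $\eta=\vartheta-\theta_*$ and $\eta^j=\vartheta^j-\theta_*$. Two $\lambda$-strongly convex functions with an $L$-Lipschitz difference have minimizers within $L/\lambda$ of each other. Hence
$$\|\vartheta^I(v)-\vartheta^I(v')\|\le\frac{\|v-v'\|}\lambda,\qquad\|\vartheta^I(v)-\vartheta^{I\cup\{j\}}(v)\|\le\frac K{\lambda n}.\tag{D.1}$$

Put $a_j=x_j/\gamma(x_j)$. Optimality gives $\lambda\vartheta=n^{-1}\sum_ja_js_j$ with $s_j\in\partial\rho(y_j-\langle x_j,\vartheta\rangle)$. We take the vector $(s_j)$ of least Euclidean norm, which preserves exchangeability. Define
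$$\xi_j(\theta)=a_j\rho'(y_j-\langle x_j,\theta\rangle)-g(\theta),\qquad M=\frac1n\sum_j\xi_j(\vartheta^j),$$
$$D_j=a_j\{s_j-\rho'(y_j-\langle x_j,\vartheta^j\rangle)\}+g(\vartheta^j)-g(\vartheta),\qquad D=\frac1n\sum_jD_j.$$
Each $\xi_j(\theta)$ is bounded and centered, and
$$G(\vartheta)=M+D-(1-m/n)g(\vartheta).\tag{D.2}$$

**Step 2: independent records.** Let $m=n$ and $\tilde M=\Sigma_*^{-1}M$. By Lemma 4, $|\eta|_8\le Cn^{-1/2}$ and $|\eta-\tilde M|_4\le C/n$. Taylor expansion of (D.2) therefore gives
$$\eta-\tilde M=\Sigma_*^{-1}D-\tfrac12\Sigma_*^{-1}G''(\theta_*)[\tilde M,\tilde M]+e,\qquad|e|_2\le Cn^{-3/2}.$$
Each of the three terms has expected inner product $O(n^{-2})$ with $A\tilde M$. This follows from Lemma 6, Lemma 4(b) and Cauchy–Schwarz, respectively. By Lemma 4(a),
$$\mathbb E\langle A\eta,\eta\rangle=\mathbb E\langle A\tilde M,\tilde M\rangle+O(n^{-2})=n^{-1}\operatorname{tr}\{\Sigma_*^{-1}A\Sigma_*^{-1}\,\mathbb EV_\gamma(\vartheta^1)\}+O(n^{-2}).$$
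Lemma 4(c) and (D.1) show that $\mathbb E\eta^1$ and $\mathbb E\|\eta^1\|^2$ are $O(n^{-1})$. Thus $\mathbb EV_\gamma(\vartheta^1)=V_\gamma(\theta_*)+O(n^{-1})$, and
$$\mathbb E\eta^{\otimes2}=n^{-1}\Omega_\gamma+O(n^{-2}).\tag{D.3}$$
Taking $\gamma\equiv1$ and $n=N$ proves (a).

**Step 3: coupling with the subsample.** Let $\eta^\circ$ be $\eta$ computed from the $n$ records drawn from $U$. Generate each draw by rejection: propose a uniform index $i$ and an independent uniform $Y\in[0,1]$, and accept the first proposal with $Y\le\gamma(x_i)/K$. For each draw, list its proposals up to the first with $Y\le K^{-2}$. This list contains the accepted proposal. The total number $\tau$ of listed proposals depends only on the $Y$'s, and $\mathbb E\tau^4\le Cn^4$.

Whenever a listed index repeats an earlier one, replace its record by a fresh copy of $(x,y)$. Given all indices and $Y$'s, the listed records are now independent copies of $(x,y)$. The acceptance rule then produces $n$ independent records with law $Q$.

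The two samples differ in at most $\nu$ places, where $\nu$ counts pairs of listed proposals with equal indices. Given the $Y$'s, these coincidences are pairwise independent and have probability $1/N$. Since $n^2\le N$,
$$\mathbb E\nu^2\le\mathbb E(\tau^2/N+\tau^4/N^2)\le Cn^2/N.$$
By (D.1), $|\eta^\circ-\eta|_2\le CN^{-1/2}$. With Lemma 4(c), this yields
$$|\eta^\circ|_2\le Cn^{-1/2},\quad\|\mathbb E\eta^\circ\|\le Cn^{-1},\quad|\mathbb E\langle A\eta^\circ,\eta^\circ\rangle-\mathbb E\langle A\eta,\eta\rangle|\le C(nN)^{-1/2}.\tag{D.4}$$

**Step 4: conditioning on the data.** Replace one record of $U$ by another. The law of a draw changes by at most $C/N$ in total variation. Couple the old and new draws independently, so that each pair differs with probability at most $C/N$, and let $\nu'$ count the differences.

Then $\eta^\circ$ changes by at most $C\nu'/n$, and $\mathrm E\nu'\le\mathrm E\nu'^2\le Cn/N$. By (D.1), conditioning on one pair changes $\mathrm E\|\eta^\circ\|$ by at most $C/n$. Hence
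$$\mathrm E[\nu'\|\eta^\circ\|]\le C(n/N)(\mathrm E\|\eta^\circ\|+n^{-1}).$$
So $\mathrm E\eta^\circ$ changes by at most $C/N$, and $\mathrm E\langle A\eta^\circ,\eta^\circ\rangle$ changes by at most $CN^{-1}(\mathrm E\|\eta^\circ\|+n^{-1})$. Efron–Stein over the $N$ records gives
$$|\mathrm E\eta^\circ-\mathbb E\eta^\circ|_2\le CN^{-1/2},\qquad|\mathrm E\langle A\eta^\circ,\eta^\circ\rangle-\mathbb E\langle A\eta^\circ,\eta^\circ\rangle|_2\le C(nN)^{-1/2}.\tag{D.5}$$

Finally, $1/(N\pi_i)=\bar\gamma/\gamma(x_i)$ with $\bar\gamma=N^{-1}\sum_{i\in U}\gamma(x_i)$. Stability gives $\|\hat\theta_n-\theta_*-\eta^\circ\|\le K|\bar\gamma-1|/\lambda$. Together with part (a), this shows
$$|\hat\theta_n-\hat\theta_N-\eta^\circ|_2\le CN^{-1/2}.$$
Combining this with (D.3)–(D.5) proves (b). ∎

## Appendix E. Proving the corollaries

**Corollary 5.** Translate so that $\hat\theta_N=0$. Put $\chi^2=\sum_i(\pi_i-\pi_i^o)^2/\pi_i$ and $B_i=\|\nabla f(0;x_i)\|+L(x_i)$. The definition of $\pi^o$ gives
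$$\operatorname{tr}\mathrm{AMSE}_\pi=(1+\chi^2)\operatorname{tr}\mathrm{AMSE}_{\pi^o}.$$
By Cauchy–Schwarz, Hölder's inequality and Assumption D,
$$\frac1{N^2}\sum_iB_i^2\left|\frac1{\pi_i}-\frac1{\pi_i^o}\right|\le\chi\left\{\frac1{N^4}\sum_i\frac{B_i^4}{\pi_i(\pi_i^o)^2}\right\}^{1/2}\le C\chi.$$
Hence $n\|\mathrm{AMSE}_\pi-\mathrm{AMSE}_{\pi^o}\|\le C\chi$. The same bound shows that the $C$-Lipschitz functions $\phi_\pi(\theta)=n\operatorname{tr}\{\Omega_\pi(\theta)-\Omega_\pi(0)\}$ satisfy $|\phi_\pi(\theta)-\phi_{\pi^o}(\theta)|\le C\chi\|\theta\|$.

The square root is Lipschitz on matrices bounded below by $\kappa I$. The two Gaussian vectors of Theorem 2(b) can thus be coupled within $C\chi n^{-1/2}$ in $L^2$. That theorem gives
$$\operatorname{tr}\mathrm{MSE}_{\pi^o}-\operatorname{tr}\mathrm{MSE}_\pi\le-\kappa\chi^2n^{-1}+C\chi n^{-3/2}+Cn^{-2}.$$
Maximizing the right side over $\chi$ proves the claim. ∎

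**Corollary 6.** Given the data, the group solutions are independent and identically distributed. Therefore
$$k\,\mathrm E[\mathrm{mse}_k]=\mathrm E(\hat\theta^{(1)}-\hat\theta_N)^{\otimes2}-(\mathrm E\hat\theta^{(1)}-\hat\theta_N)^{\otimes2}.$$
Apply Theorem 4(b) at sizes $n/k$ and $n$. ∎

## Appendix F. Lemmas

Lemmas 1–3 use the notation of Appendix A.

**Lemma 1.** *We have $\Pr(\mathcal G^c)\le Ce^{-n/C}$. On $\mathcal G$, $\|\hat\theta-t\|\le W_1/(\mu n)$. The bounds (A.1) hold.*

*Proof.* Choose a constant $T$ with $\mathrm E[W_11\{W_1>T\}]\le\lambda/4$.

Under B(i), consider $\langle h,H_j(\theta)h\rangle1\{W_j\le T\}$ for $\theta\in\Theta$ and $\|h\|=1$. These variables lie in $[0,T]$, have mean at least $3\lambda/4$, and are uniformly Lipschitz in $(\theta,h)$. Hoeffding's inequality on a fixed finite net shows that their average over $j\ge2$ is at least $\lambda/2$ everywhere, except with probability $Ce^{-n/C}$. The discarded Hessians are nonnegative, so this implies $\mathcal G$.

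Under B(ii), $H_j\ge\lambda w_jI$, where $w_j=1/(N\pi_i)$ has mean one and $\lambda w_j\le W_j$. Apply Hoeffding's inequality to $\lambda w_j1\{W_j\le T\}$.

Suppose $F$ is $\mu$-strongly convex on $\Theta$ with minimizer $\theta_1$, and $\tilde F$ has a minimizer $\theta_2$. Adding the two first-order inequalities gives $\mu\|\theta_1-\theta_2\|\le\|\nabla(F-\tilde F)(\theta_2)\|$. Thus, on $\mathcal G$,
$$\mu\|\hat\theta\|\le\|\nabla F_S(0)\|,\quad\mu\|t\|\le\|\nabla F^1(0)\|,\quad\mu\|\hat\theta-t\|\le W_1/n,\quad\mu\|t-t'\|\le W_2/n.$$
Off $\mathcal G$, all four distances are at most $R$. Independent centered vectors in $\mathcal H$ satisfy
$$\mathrm E\Big\|\sum_jX_j\Big\|^4\le\sum_j\mathrm E\|X_j\|^4+3\Big(\sum_j\mathrm E\|X_j\|^2\Big)^2.$$
This gives the moment bounds in (A.1), and also $|\bar W-\mathrm E\bar W|_4\le Cn^{-1/2}$. Markov's inequality bounds $\Pr(\mathcal E^c)$. ∎

**Lemma 2.** *Let $J=\nabla^2F^1(t)$ and $\Delta=J-\Sigma(t)$. For every fixed $h$,*
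$$|(J-\Sigma)h|_2+|\Delta h|_2\le C\|h\|n^{-1/2},\qquad\|\mathrm E[\Delta1_{\mathcal E_0}]\|\le Cn^{-1}.$$

*Proof.* We have $\|J-\nabla^2F^1(0)\|\le\bar W\|t\|$ and $\|\Sigma(t)-\Sigma\|\le C\|t\|$. Independence gives $|\{\nabla^2F^1(0)-\Sigma\}h|_2\le C\|h\|n^{-1/2}$. The first claim follows from (A.1).

Since $t'$ is independent of the second draw, $\mathrm E\{H_2(t')-\Sigma(t')\}=0$. Consequently,
$$\|\mathrm E\{H_2(t)-\Sigma(t)\}\|\le C\,\mathrm E[W_2\|t-t'\|]\le C/n.$$
Exchangeability gives $\|\mathrm E\Delta\|\le C/n$. Inserting the indicator costs at most $|\Delta|_2\Pr(\mathcal E_0^c)^{1/2}\le C/n$. ∎

**Lemma 3.** *The bounds (A.2) hold.*

*Proof.* Put $q=-J^{-1}\psi_1(t)1_{\mathcal E_0}$. The vectors $a,b,c,p,q$ are bounded in $L^4$, and they are bounded by $CW_1$ on $\mathcal E$. By (A.1), the event $\mathcal E^c$ contributes $O(n^{-1})$ to the expected product of any two of their norms.

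On $\mathcal E$ both minimizers are interior, so $\nabla F^1(\hat\theta)-\nabla F^1(t)=-\psi_1(\hat\theta)/n$. Hence $b=-\tilde J^{-1}\psi_1(\hat\theta)$, where $\tilde J$ averages $\nabla^2F^1$ over the segment from $t$ to $\hat\theta$. On $\mathcal E$, the operators $J,\tilde J,\hat\Sigma$ are at least $\mu I$ and are within $CW_1/n$ of each other. Also $\|\psi_1(\hat\theta)-\psi_1(t)\|\le CW_1^2/n$. Therefore $\|b-q\|+\|c-q\|\le CW_1^2/n$ on $\mathcal E$, and
$$\mathrm E\{\|z-q\|^2+\|a\|\|z-q\|\}\le C/n,\qquad z\in\{b,c\}.$$
Since $\|p-a\|\le CW_1\|t\|$, the claim holds for $z=p$. It remains to prove it for $z=q$.

Condition on the first draw. Then $a$ and $h=\Sigma^{-1}Aa$ are fixed vectors of norm at most $CW_1$. On $\mathcal E_0$ we have $q-p=-J^{-1}\Delta p$ and $\|\Delta\|\le C$. Writing $p=a+(p-a)$ and using Lemma 2, we find that $\|\Delta p\|^21_{\mathcal E_0}$ has conditional mean at most $CW_1^2/n$. This gives $|q-p|_2\le Cn^{-1/2}$.

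On $\mathcal E_0$ we also have $J^{-1}Aa=h-J^{-1}(J-\Sigma)h$, so
$$-\langle Aa,q-p\rangle=\langle h,\Delta a\rangle+\langle\Delta h,p-a\rangle-\langle J^{-1}(J-\Sigma)h,\Delta p\rangle.$$
After multiplication by $1_{\mathcal E_0}$, each term has conditional mean $O(W_1^2/n)$, by Lemma 2 and Cauchy–Schwarz. Integrating over the first draw completes the proof. ∎

Lemmas 4–6 use the notation of Step 1 of Appendix D. Put
$$\sigma_j=\frac{\varphi_{x_j}'(y_j)}{\varphi_{x_j}(y_j)},\qquad\delta=\frac{5K}{\lambda n},\qquad
o_j(\theta)=\frac1n+\rho'(y_j-\langle x_j,\theta\rangle+\delta)-\rho'(y_j-\langle x_j,\theta\rangle-\delta).$$
Given $x_j$, the score $\sigma_j$ is centered with variance at most $K$. Since $\int|\rho'(r+s)-\rho'(r)|\,dr\le2|s|$ and $\varphi_x+|\varphi_x'|\le K$, for all fixed $\theta,\theta'$ we have
$$\mathbb E[(1+|\sigma_j|)o_j(\theta)]\le C/n,\qquad\mathbb E[(1+|\sigma_j|)\|\xi_j(\theta)-\xi_j(\theta')\|]\le C\|\theta-\theta'\|.\tag{F.1}$$
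Monotonicity of $\rho'$ and (D.1) give
$$\|\xi_j(\theta')-\xi_j(\theta)\|\le Co_j(\theta)\ \text{ if }\|\theta'-\theta\|<\delta,\qquad\|D_j\|\le Co_j(\vartheta^I)\ \text{ if }j\in I,\ |I|\le4.\tag{F.2}$$
Given the records outside $I$, the variables $o_j(\vartheta^I)$, $j\in I$, are independent and bounded by 3.

**Lemma 4.** *Let $m\in\{n-1,n\}$, let $B$ be an operator and $T$ a trilinear form, both of norm at most 1, and let $\|h\|\le K/(\lambda n)$. Put $\Lambda_j=\sigma_j\langle x_j,h\rangle$ and $\Lambda=\sum_j\Lambda_j$. Then:*

*(a) $\mathbb E\langle BM,M\rangle=mn^{-2}\operatorname{tr}\{B\,\mathbb EV_\gamma(\vartheta^1)\}+O(n^{-2})$.*

*(b) $\mathbb ET(M,M,M)$ and $\mathbb E[\Lambda\langle BM,M\rangle]$ are $O(n^{-2})$.*

*(c) $|\eta|_8+|M|_4\le Cn^{-1/2}$ and $|D|_4+|\Sigma_*\eta-M|_4+\|\mathbb E\eta\|\le Cn^{-1}$.*

*Proof.* Expand the expressions in (a) and (b) over index tuples, writing $\Lambda=n^{-1}\sum_jn\Lambda_j$. Fix a tuple with index set $I$, and condition on the records outside $I$. Write
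$$\xi_j(\vartheta^j)=\alpha_j+\beta_j,\qquad\alpha_j=\xi_j(\vartheta^I).$$
The factors $\alpha_j$ and $n\Lambda_j$ now depend only on $Z_j$. Each of $\alpha_j,\beta_j,n\Lambda_j$ integrates to zero over $Z_j$. By (F.2), $\|\beta_j\|\le Co_j(\vartheta^I)$.

Suppose the indices are distinct. A product with no $\beta$ has mean zero. So does a product with exactly one $\beta_j$, as we see by integrating over $Z_j$ first. Every other product has mean $O(n^{-2})$ by (F.1). This proves (a), whose main term comes from the diagonal.

Suppose a triple has exactly two distinct indices. The product with no $\beta$ has mean zero, because one index occurs only once. The other products have mean $O(n^{-1})$ by (F.1). A triple with a single index has mean $O(1)$. The expectations in (b) are thus bounded by
$$Cn^{-3}(n^3\cdot n^{-2}+n^2\cdot n^{-1}+n)\le Cn^{-2}.$$

For (c), expand $(\sum_j\|D_j\|)^4$. There are at most $Cn^k$ tuples with $k$ distinct indices, and each has mean at most $Cn^{-k}$ by (F.1) and (F.2). So $|D|_4\le C/n$.

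Now $\lambda\|\eta\|\le\|G(\vartheta)\|$, (D.2) and (a) give $|\eta|_2\le Cn^{-1/2}$. By (D.1), changing one record changes $\|\eta\|$ by at most $C/n$. The bounded differences inequality gives $|\eta|_8\le Cn^{-1/2}$. The remaining bounds follow from (D.2), $G(\vartheta)=\Sigma_*\eta+O(\|\eta\|^2)$ and $\mathbb EM=0$. ∎

The next lemma gains a factor $n^{-1/2}$ over the Cauchy–Schwarz bound.

**Lemma 5.** *Let $m\in\{n-1,n\}$. For nonrandom $B$ and $v$ with $\|B\|\le1$ and $\|v\|\le K/n$,*
$$|\mathbb E\langle B\eta,\vartheta(v)-\vartheta\rangle|\le Cn^{-2}.$$

*Proof.* By Lemma 4(c) and (D.1), it suffices to prove the bound with $M$ in place of $\eta$, absorbing $\Sigma_*^{-1}$ into $B$. Put $\Delta(v)=\vartheta(v)-\vartheta^1(v)$, which is $O(n^{-1})$. Since $\xi_1(\vartheta^1)$ integrates to zero over $Z_1$, exchangeability gives
$$\mathbb E\langle BM,\vartheta(v)-\vartheta\rangle=\frac mn\,\mathbb E\langle B\xi_1(\vartheta^1),\Delta(v)-\Delta(0)\rangle.\tag{F.3}$$

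Let $\Gamma=\langle B\xi_1(\vartheta^1),\Delta(0)\rangle$. As a function of the records, it is bounded everywhere by $C/n$. Put $h=v/\lambda$, and let $\Gamma_h$ be the same function evaluated at the responses $y_j-\langle x_j,h\rangle$. Completing the square in the objective shows that this shift turns $\vartheta^I$ into $\vartheta^I(v)-h$. Hence
$$\Gamma_h=\big\langle B\{\xi_1(\vartheta^1(v))+g(\vartheta^1(v))-g(\vartheta^1(v)-h)\},\Delta(v)\big\rangle.$$
The expression in braces is within $Co_1(\vartheta^1)$ of $\xi_1(\vartheta^1)$. By (F.1), the expectation on the right of (F.3) equals $\mathbb E\Gamma_h-\mathbb E\Gamma+O(n^{-2})$.

Given the covariates, the responses $y_j-s\langle x_j,h\rangle$ have joint density $p_s=\prod_j\varphi_{x_j}(y_j+s\langle x_j,h\rangle)$. Its derivative at $s=0$ is $p_0\Lambda$. By translation invariance and the orthogonality of the products $\Lambda_j\Lambda_k$, $j<k$,
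$$\int|\partial_s^2p_s|\le mK\|h\|^2+\mathbb E\Big[\Big|\sum_{j\ne k}\Lambda_j\Lambda_k\Big|\ \Big|\ x_1,\dots,x_m\Big]\le Cn\|h\|^2\le C/n.$$
Taylor's formula and $|\Gamma|\le C/n$ give $\mathbb E\Gamma_h-\mathbb E\Gamma=\mathbb E[\Gamma\Lambda]+O(n^{-2})$.

We have $\mathbb E|\Gamma\Lambda_1|\le Cn^{-2}$. Also $\Delta(0)=\eta-\eta^1$, and $(\Lambda-\Lambda_1)\eta^1$ does not depend on $Z_1$. Therefore
$$\mathbb E[\Gamma\Lambda]=\mathbb E[\Lambda\langle B\xi_1(\vartheta^1),\eta\rangle]-\mathbb E[\Lambda_1\langle B\xi_1(\vartheta^1),\eta\rangle]+O(n^{-2}).$$

By exchangeability, the first term is $(n/m)\mathbb E[\Lambda\langle BM,\eta\rangle]$. Replacing $\eta$ by $\Sigma_*^{-1}M$ costs at most
$$C|\Lambda|_2\,|M|_4\,|\Sigma_*\eta-M|_4\le Cn^{-2}.$$
The resulting expectation is $O(n^{-2})$ by Lemma 4(b).

In the second term, replace $\eta$ by $\eta^1$ at cost $O(n^{-2})$. Then replace $\xi_1(\vartheta^1)$ by $\xi_1(\theta_*)$, which by (F.1) costs at most $Cn^{-1}\mathbb E\|\eta^1\|^2\le Cn^{-2}$. By independence, what remains is $\langle B\,\mathbb E[\Lambda_1\xi_1(\theta_*)],\mathbb E\eta^1\rangle$. Both factors are $O(n^{-1})$. ∎

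**Lemma 6.** *For $m=n$ and $\|B\|\le1$, we have $|\mathbb E\langle BM,D\rangle|\le Cn^{-2}$.*

*Proof.* By Lemma 4(c), it suffices to bound $\mathbb E\langle B\eta,D\rangle$. Exchangeability, (D.1) and $\mathbb E\|D_1\|\le C/n$ give
$$\mathbb E\langle B\eta,D\rangle=\mathbb E\langle B\eta^1,\mathbb E_1D_1\rangle+O(n^{-2}),\tag{F.4}$$
where $\mathbb E_1$ integrates over $Z_1$ only. We express $\mathbb E_1D_1$ in terms of $\Psi(v)=\vartheta^1(v)-\vartheta^1$.

The optimality conditions show that $\vartheta=\vartheta^1(s_1a_1/n)$. The function $T(s)=\langle x_1,\vartheta^1(sa_1/n)\rangle$ does not depend on $y_1$. It is nondecreasing, because $\langle v-v',\vartheta^1(v)-\vartheta^1(v')\rangle\ge0$ and $a_1$ is a positive multiple of $x_1$.

Let $\omega(s)=\inf\{r:\rho'(r)>s\}\in[-\infty,\infty]$. Since $s_1\in\partial\rho(y_1-T(s_1))$,
$$s_1>s\ \Rightarrow\ y_1\ge\omega(s)+T(s),\qquad s_1\le s\ \Rightarrow\ y_1\le\omega(s)+T(s).$$
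Condition on everything except $y_1$, and let $\Phi$ be the distribution function of $\varphi_{x_1}$. Then $s_1$ has distribution function $\Phi(\omega(s)+T(s))$. Similarly, $\rho'(y_1-T(0))$ has distribution function $\Phi(\omega(s)+T(0))$. Both variables lie in $[-1,1]$, so the conditional mean of their difference is
$$-\int_{-1}^1\{\Phi(\omega(s)+T(s))-\Phi(\omega(s)+T(0))\}\,ds.$$
Here $T(s)-T(0)=\langle x_1,\Psi(sa_1/n)\rangle=O(n^{-1})$ and $|T(0)-\langle x_1,\theta_*\rangle|\le\|\eta^1\|$. We may therefore linearize the integrand at $\omega(s)+\langle x_1,\theta_*\rangle$, with error $O(\epsilon)$, where $\epsilon=n^{-1}\|\eta^1\|+n^{-2}$.

The other part of $D_1$ is
$$g(\vartheta^1)-g(\vartheta)=-g'(\theta_*)\Psi(s_1a_1/n)+O(\epsilon).$$
Put $s_*=\rho'(y_1-\langle x_1,\theta_*\rangle)$. The argument for (F.1) and (F.2) gives $\mathbb E_1|s_1-s_*|\le C(\|\eta^1\|+n^{-1})$. By (D.1), replacing $s_1$ by $s_*$ therefore costs $O(\epsilon)$ under $\mathbb E_1$.

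With the convention $\varphi_x(\pm\infty)=0$, we have shown
$$\mathbb E_1D_1=-\mathbb E_1\int_{-1}^1\varphi_{x_1}(\omega(s)+\langle x_1,\theta_*\rangle)\,(a_1\otimes x_1)\Psi(sa_1/n)\,ds-g'(\theta_*)\,\mathbb E_1\Psi(s_*a_1/n)+O(\epsilon).$$
Insert this into (F.4). The error contributes at most $C\,\mathbb E[\epsilon\|\eta^1\|]\le Cn^{-2}$.

In the two main terms, fix $Z_1$ and $s$ and integrate over $Z_2,\dots,Z_n$ first. Each term then has the form $\mathbb E\langle B'\eta^1,\vartheta^1(v)-\vartheta^1\rangle$, with nonrandom $B'$ and $v$ satisfying $\|B'\|\le C$ and $\|v\|\le K/n$. Lemma 5, applied to these $n-1$ records, bounds it by $Cn^{-2}$. ∎
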